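# Exact and Quadratic Bounds on the Loss of Linearization in POMDP-based Motion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planning under uncertainty is often accelerated by linearizing the robot's model. Hoerger, Kurniawati and Elfes bounded the resulting loss of value by a linear function of their non-linearity measure, SNM. We strengthen their theorem in two ways. First, we determine the exact worst-case loss for every discount factor and every size of the transition and observation errors. Second, we show that the loss is typically *quadratic* in SNM. For every POMDP with finitely many actions, and almost every periodic perturbation of its action rewards, a quadratic bound holds for all approximate models simultaneously. No margin, smoothness or mixing condition is needed. On average over the perturbation, the constant is explicit, independent of the state and observation spaces, and optimal up to an absolute factor. If the belief update is linearized too, a nearly quadratic bound remains true for Gaussian noise, but not in general. We also show that perturbing a time-independent reward function is not enough.

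## I. Introduction

A robot with imperfect actuators and sensors has to choose its motions without knowing its state. The Partially Observable Markov Decision Process (POMDP) is the standard model for this task. Solving it is expensive when the dynamics are complex, so many planners solve a linearized model instead.

To quantify what is given up, Hoerger, Kurniawati and Elfes [1] introduced the Statistical-distance-based Non-linearity Measure (SNM), denoted $\Psi$. Their main theorem states that, for rewards bounded by $R_m$ in absolute value, the optimal policy of the linearized model loses at most

$$4\gamma\frac{R_m}{(1-\gamma)^2}\,\Psi. \tag{1}$$

They ask for a tighter bound of the same generality. What, then, is the best possible bound? And does a loss of order $\Psi$ occur for typical problems, or only for exceptional ones?

This paper answers both questions. Theorem 2 replaces (1) by the exact worst case. Theorem 5, our main result, improves the order from $\Psi$ to $\Psi^2$ after almost any periodic perturbation of the action rewards, however small. The reason is that an approximate model can only cause a mistake when two actions are nearly tied. We prove that near-ties are rare along optimal trajectories, even though the perturbation itself changes these trajectories.

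Both theorems concern a robot that updates its belief with the original model, as in the statement of (1). Theorem 8 treats a robot that also linearizes this update. Explicit examples show that the exponents and the condition on the period cannot be improved.

## II. Background and Related Work

### A. Background

Let $P=\langle S,A,O,T,Z,R,b_0,\gamma\rangle$ be a POMDP with $0<\gamma<1$. The spaces $S$ and $O$ are standard Borel, and $R$ is a Borel function with values in an interval of length $\Delta$. We put $U=\Delta/(1-\gamma)$. The action set $A$ is finite, although the proof of Theorem 2 applies to any $A$ for which measurable optimal policies exist. One step is described by the kernel

$$K(s,a;ds',do)=T(s,a,ds')\,Z(s',a,do).$$

We write $p(do\mid b,a)$ for the law of the next observation and $\tau(b,a,o)$ for a Borel version of the belief update. An *approximation* $\widehat P$ is any POMDP that differs from $P$ only in its kernels $\widehat T,\widehat Z$. Hats mark the objects that belong to it.

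A conditional plan $\sigma=\langle a,\nu\rangle$ consists of an action and a measurable choice $\nu(o)$ of the next plan. Its value from state $s$ is

$$\alpha_\sigma(s)=R(s,a)+\gamma\int \alpha_{\nu(o)}(s')\,K(s,a;ds',do). \tag{2}$$

A policy $\pi$ is a Borel map from beliefs to actions. Its value satisfies

$$V_\pi(b)=R(b,\pi(b))+\gamma\int V_\pi(\tau(b,\pi(b),o))\,p(do\mid b,\pi(b)). \tag{3}$$

We use the standard reduction to beliefs [4]. The optimal value $V^*(b)=\sup_\sigma\int\alpha_\sigma\,db$ equals $\max_aQ^*(b,a)$, where $Q^*(b,a)$ is the best value of a plan starting with $a$. Any policy that maximizes $Q^*$ at every belief attains it. Let $\pi^*$ be such a policy, with ties broken in a fixed order, and let $\widehat\pi^*$ be any such policy for $\widehat P$. The *gap* of an action is $g(b,a)=V^*(b)-Q^*(b,a)$.

The policy $\widehat\pi^*$ can be executed with either belief update. This gives two losses,

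$$L(b)=V^*(b)-V_{\widehat\pi^*}(b),\qquad L^{\rm lin}(b)=V^*(b)-\int\alpha_{\widehat\sigma^*}\,db,$$

where $\widehat\sigma^*$ is the plan that $\widehat\pi^*$ and $\widehat\tau$ generate from $b$. The theorem in [1] is stated for $L$, while its proof bounds $L^{\rm lin}$. We treat both.

### B. Related Work on Loss Bounds

Bound (1) is a form of the simulation lemma [5]. Lobel and Parr [2] found the tight form of this lemma for a fixed policy in a fully observed problem, and doubled it to bound the loss. Our Lemma 3 is their overlap argument applied to $\alpha$-functions. Their doubled bound holds for $L^{\rm lin}$, but we will see that it is false for $L$.

For POMDPs, the closest work is that of Demirci, Kara and Yüksel [3], which extends [6]. They distinguish the same two modes of execution and give first-order bounds in total variation and Wasserstein distances. Errors in the observation model alone are studied in [7], [8].

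Faster rates are known under additional structure. Mania, Tu and Recht [9] prove a quadratic bound for linear-quadratic control. Farahmand [10], Hu, Kallus and Uehara [11], and Wang, Blanchet and Glynn [12] obtain fast rates from a *margin condition*, which says that small gaps are rare. In [11] this condition is verified for tabular problems, and for continuous problems with bounded state densities and suitably regular $Q$-functions. Belief processes need not have these properties. We borrow the passage from a margin condition to a fast rate, including the truncation that gives the exponent $4/3$, from this literature and from [13].

Our perturbation follows the approach of smoothed analysis [14] and the isolation lemma [15]. Random rewards have been used to separate actions in finite MDPs [16] and in finite deterministic games [17]. That convex functions have second derivatives almost everywhere is classical. Our contribution is a margin bound for an arbitrary belief process, over an infinite horizon, obtained by perturbing finitely many numbers.

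## III. The Exact Worst-Case Loss

We first recall the measure, with $D_{TV}(\mu,\mu')=\sup_E|\mu(E)-\mu'(E)|$.

**Definition 1** ([1]). The SNM between $P$ and $\widehat P$ is $\Psi=\Psi_T+\Psi_Z$, where

$$\Psi_T=\sup_{s,a}D_{TV}\big(T(s,a,\cdot),\widehat T(s,a,\cdot)\big),\qquad \Psi_Z=\sup_{s,a}D_{TV}\big(Z(s,a,\cdot),\widehat Z(s,a,\cdot)\big).$$

Put $\varepsilon=1-(1-\Psi_T)(1-\Psi_Z)\le\Psi$ and

$$B_1=\frac{\gamma\varepsilon U}{1-\gamma+\gamma\varepsilon},\qquad B_2=\gamma U\min\Big\{1,\frac{\varepsilon}{1-\gamma}\Big\},\qquad B=\min\{U,B_1+B_2\}.$$

**Theorem 2.** *For every belief $b$, we have $L(b)\le B$. This bound is exact: for any $\gamma$, $\Delta$ and prescribed upper bounds on $\Psi_T,\Psi_Z$ in $[0,1]$, the supremum of the loss over finite models and their optimal policies equals the corresponding value of $B$.*

In particular,

$$B\le\frac{2\gamma\Delta}{(1-\gamma)^2}\Psi, \tag{4}$$

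with strict inequality when $\Delta\Psi>0$. Since $\Delta\le2R_m$, this improves (1).

To prove the theorem, shift the rewards into $[0,\Delta]$, so that all $\alpha$-functions take values in $[0,U]$. We need the following lemma, which is proved in Appendix A.

**Lemma 3.** *For all $s,a,\sigma$, we have $D_{TV}(K(s,a;\cdot),\widehat K(s,a;\cdot))\le\varepsilon$ and $|\alpha_\sigma(s)-\widehat\alpha_\sigma(s)|\le B_1$.*

The lemma gives $V^*\le\widehat V^*+B_1$, and also

$$L^{\rm lin}(b)\le2B_1. \tag{5}$$

It remains to bound $d=\sup_b(\widehat V^*(b)-V_{\widehat\pi^*}(b))$. Fix $b$ and write $\widehat\sigma^*=\langle a,\nu\rangle$, so that $a=\widehat\pi^*(b)$. Replacing $\widehat K$ by $K$ in the first step gives

$$\begin{aligned}\widehat V^*(b)&\le R(b,a)+\gamma\varepsilon U+\gamma\iint\widehat\alpha_{\nu(o)}(s')\,K(s,a;ds',do)\,b(ds)\\&\le R(b,a)+\gamma\varepsilon U+\gamma\int\widehat V^*(\tau(b,a,o))\,p(do\mid b,a).\end{aligned}$$

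The second line conditions on $o$ and uses that $\widehat V^*$ is a supremum over plans. Subtracting (3) yields $d\le\gamma\varepsilon U+\gamma d$. Also $d\le\gamma U$, because the first rewards agree. Hence $d\le B_2$ and $L\le B_1+B_2$. Clearly $L\le U$. The matching examples are in Appendix B. $\square$

For $0<\varepsilon<1$ and $\Delta>0$ we have $B_2>B_1$. Thus (5) fails for $L$ whenever in addition $2B_1<U$.

## IV. A Quadratic Bound

The examples behind Theorem 2 tune the original problem to the size of the error. We now fix the problem and let the approximation vary.

**Definition 4.** A *schedule* of period $N$ is a table $c\in\mathbb R^{\{0,\dots,N-1\}\times A}$. The models $P_c$ and $\widehat P_c$ are obtained by changing the reward at time $t$ to $R(s,a)+c(t\bmod N,a)$.

Appending the counter $t\bmod N$ to the state makes these ordinary POMDPs, with the same SNM as before. A subscript $c$ marks their values, policies and losses. A schedule with entries in $[0,\rho]$ changes the value of any plan by at most $\rho/(1-\gamma)$.

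**Theorem 5.** *Fix $P$, a belief $b$, and a period $N$ with $\gamma^N<1/2$. Let $\beta=(1-2\gamma^N)/(1-\gamma^N)$.*

*(a) For Lebesgue-almost every schedule $c$ there is $C=C(P,b,c)<\infty$ such that every approximation $\widehat P$ satisfies*

$$L_c(b)\le C\,\Psi^2.$$

*(b) If the entries of $c$ are independent and uniform on $[0,\rho]$, then for every $\psi>0$,*

$$\mathbb E_c\Big[\sup_{\widehat P:\ \Psi\le\psi}L_c(b)\Big]\le\frac{8\gamma^2|A|(\Delta+\rho)^2}{\beta^2\rho\,(1-\gamma)^5}\,\psi^2 .$$

The choice $N=\lceil\ln3/(1-\gamma)\rceil$ gives $\beta\ge1/2$. The approximation may depend on $c$. In (b) we bound the supremum by a measurable function, so the expectation can be read as an outer expectation.

To prove the theorem, run $\pi_c^*$ from $b$ and let $b_t$ be its beliefs. Let $\theta_u$ be the first time at which some action $a\ne\pi_c^*(b_t)$ has $g_c(b_t,a)\le u$. With $\gamma^\infty=0$, define

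$$M_c(u)=\mathbb E[\gamma^{\theta_u}]\in[0,1].$$

This function is non-decreasing in $u$ and does not involve $\widehat P$.

Let $\theta$ be the first time at which $\widehat\pi_c^*(b_t)\ne\pi_c^*(b_t)$. The two policies produce the same history until then, so

$$L_c(b)=\mathbb E[\gamma^\theta L_c(b_\theta)].$$

The loss of a policy is at least the gap of its first action. By Theorem 2, on the event $\theta<\infty$,

$$g_c(b_\theta,\widehat\pi_c^*(b_\theta))\le L_c(b_\theta)\le B_c.$$

Therefore $\theta\ge\theta_{B_c}$, and

$$L_c(b)\le B_c\,M_c(B_c). \tag{6}$$

The second factor of $\Psi$ comes from the following margin bound.

**Lemma 6.** *Suppose $\gamma^N<1/2$. For almost every $c$ there is $\kappa<\infty$ such that $M_c(u)\le\kappa u$ for all $u>0$. If the entries of $c$ are independent and uniform on $[0,\rho]$, then*

$$\mathbb E_c\,M_c(u)\le\frac{2|A|\,u}{\beta^2\rho(1-\gamma)}.$$

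The proof is in Appendix C. Part (a) follows from (4), (6) and the first statement of the lemma. For (b), take $u=2\gamma(\Delta+\rho)\psi/(1-\gamma)^2$. By (4) and (6), the supremum is at most $uM_c(u)$, and the second statement applies. $\square$

The argument also covers a policy that uses different models at different beliefs. This is an idealized form of re-linearization, and of the switching planner in [1]. Suppose each action is optimal for some model with $\Psi\le\psi$. By Theorem 2, every chosen action has gap at most some $u=O(\psi)$. The loss is the expected discounted sum of the gaps, so it is at most $u/(1-\gamma)$ at every belief. The proof of (6) then gives a loss at $b$ of at most $uM_c(u)/(1-\gamma)$, which is $O(\psi^2)$ for almost every $c$.

Without any perturbation, the linear order can still be improved.

**Proposition 7.** *For every $P$ and $b$, we have $\sup_{\widehat P:\Psi\le\psi}L(b)=o(\psi)$ as $\psi\to0$.*

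To see this, put $u=2\gamma\Delta\psi/(1-\gamma)^2$. Under $\widehat\pi^*$ we have $L(b)=\sum_t\gamma^t\,\mathbb E\,g(b_t,a_t)$, and each gap is at most $u$. Split according to the sequence $\mathbf a=(a_0,\dots,a_t)$ of actions taken. This shows that the probability of a positive gap at time $t$ is at most

$$p_t(u)=\min\Big\{1,\sum_{\mathbf a\in A^{t+1}}\mathbb P^{\mathbf a}\big(0<g(b_t,a_t)\le u\big)\Big\},$$

where $\mathbb P^{\mathbf a}$ is the law under open-loop execution of $\mathbf a$. Each $p_t(u)$ is independent of $\widehat P$ and tends to zero with $u$. By dominated convergence, $L(b)\le u\sum_t\gamma^tp_t(u)=o(u)$. $\square$

## V. Linearized Filters: An Application of the Margin Bound

When the belief update is linearized too, the belief can be badly wrong on rare histories. To control this, let $\Psi_H$ be defined as in Definition 1, with $D_{TV}$ replaced by the Hellinger distance

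$$d_H(\mu,\mu')=\Big(1-\int\sqrt{d\mu\,d\mu'}\Big)^{1/2}.$$

Recall that $D_{TV}\le\sqrt2\,d_H$. We call a model *Gaussian* if $S=\mathbb R^n$, $O=\mathbb R^l$, and all $T(s,a,\cdot)$ and $Z(s,a,\cdot)$ are non-degenerate Gaussian laws. Their means and covariances may be arbitrary Borel functions of $(s,a)$.

**Theorem 8.** *Fix $P$, $b$ and $N$ with $\gamma^N<1/2$. For almost every $c$ there is $C<\infty$ with the following properties.*

*(a) Every approximation satisfies $L_c^{\rm lin}(b)\le C\,\Psi_H^{4/3}$.*

*(b) If $P$ is Gaussian, every Gaussian approximation satisfies $L_c^{\rm lin}(b)\le C\,\Psi^2\ln^2(e+1/\Psi)$.*

For the proof, fix $c$ and $\kappa$ as in Lemma 6, drop the subscript, and assume $\Psi>0$. Run $\pi^*$ on $P$. From its actions and observations compute both the true beliefs $b_t$ and the approximate beliefs $\widehat b_t$. Put

$$e_t=2B_1+2U\,D_{TV}(b_t,\widehat b_t)\le4U.$$

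Let $\theta$ be the first time at which $\widehat\pi^*(\widehat b_t)\ne\pi^*(b_t)$, and let $\sigma'$ be the continuation of $\widehat\sigma^*$ at that time. Then

$$L^{\rm lin}(b)=\mathbb E\Big[\gamma^\theta\Big(V^*(b_\theta)-\int\alpha_{\sigma'}\,db_\theta\Big)\Big].$$

Both terms in the inner bracket are $U$-Lipschitz functions of the belief in $D_{TV}$. At $\widehat b_\theta$ their difference is at most $2B_1$, by (5). The bracket is therefore at most $e_\theta$. It is also at least the gap of the deviating action, so $e_\theta\le v$ implies $\theta\ge\theta_v$. Hence, for every $v>0$,

$$L^{\rm lin}(b)\le\mathbb E[\gamma^\theta e_\theta],\qquad \mathbb E[\gamma^\theta\mathbf 1\{e_\theta\le v\}]\le\kappa v. \tag{7}$$

We now need to bound the error of the filter.

**Lemma 9.** *Under any plan executed on $P$, we have $\mathbb E\,D_{TV}(b_t,\widehat b_t)^2\le8t\Psi_H^2$. If both models are Gaussian and $\Psi\le\psi_0$, then for all $y>0$,*

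$$\mathbb P\big(D_{TV}(b_t,\widehat b_t)>C_0\Psi(t+y)\big)\le \exp(-y),$$

*where $C_0$ and $\psi_0\in(0,1/2]$ depend only on $n$ and $l$.*

The proof is in Appendix D. Since $B_1=O(\Psi_H)$, the first estimate gives

$$\mathbb E[\gamma^\theta e_\theta^2]\le\sum_t\gamma^t\,\mathbb E e_t^2\le C_1\Psi_H^2.$$

Split (7) at $e_\theta=v$ and apply Cauchy–Schwarz to the lower part. This yields

$$L^{\rm lin}(b)\le\sqrt{\kappa vC_1}\,\Psi_H+C_1\Psi_H^2/v.$$

Taking $v=\Psi_H^{2/3}$ proves (a).

For (b), we may assume $\Psi\le\psi_0$, because the loss never exceeds $U$. Take

$$y=2\ln(1/\Psi),\qquad t_0=\lceil y/\ln(1/\gamma)\rceil,\qquad v=2B_1+2UC_0\Psi(t_0+y).$$

Then $v=O(\Psi\ln(1/\Psi))$ and $\gamma^{t_0}\le\Psi^2$. Moreover, $\mathbb P(e_t>v)\le\Psi^2$ for $t\le t_0$. By (7),

$$L^{\rm lin}(b)\le\kappa v^2+4U\sum_t\gamma^t\,\mathbb P(e_t>v)\le\kappa v^2+\frac{8U\Psi^2}{1-\gamma}.\qquad\square$$

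## VI. Examples and Lower Bounds

The examples have two purposes: to show that the rates are sharp, and to show that the hypotheses are needed. Throughout, $\top$ and $\bot$ are absorbing states with rewards $1$ and $0$. Unspecified rewards are zero, unspecified transitions lead to $\bot$, and states are observed unless described as hidden.

### A. Sharpness of the Rates

**1) The exponent in Theorem 5(a).** At time 1 the state $y$ is uniform on $[-1,1]$. Action 1 pays $y$ and action 2 pays $0$. In $\widehat P$, action 1 at this time leads to $\top$ with probability $\psi$. This moves the decision threshold by $d=\gamma\psi/(1-\gamma)$. If $d\le1/2$, the loss is $\gamma d^2/4$ for every schedule with entries in $[0,1/2]$.

**2) The constant in Theorem 5(b).** Let $\Delta=1$, $\rho\le1$, $|A|\ge2$ and $u=\gamma\psi/(1-\gamma)^2$. Assume $\psi\le1-\gamma$ and $|A|u\le\rho(1-\gamma)/2$. In $P$, the state records the actions taken so far and $\top$ is never reached. Put

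$$d=\sum_{k\ge1}\gamma^k\big(1-(1-\psi)^k\big)\in[u/2,u].$$

For $t<N$, let $g_t$ be the difference between the two largest entries in row $t$ of $c$. These variables are independent, with $\mathbb P(g_t>y)=(1-y/\rho)^{|A|}$. Their density on $[0,d]$ lies between $|A|/(2\rho)$ and $|A|/\rho$. So $r=\mathbb P(d/2\le g_t<d)$ satisfies $|A|d/(4\rho)\le r\le(1-\gamma)/4$.

Take the first $t$ with $d/2\le g_t<d$, if there is one. In $\widehat P$, once the second-best action is played at time $t$, that transition and every later one is diverted to $\top$ with probability $\psi$. This adds $d$ to the value of the action, so it is chosen. The expected loss is at least

$$\frac d2\sum_{t<N}\gamma^t(1-r)^tr\ge\frac{dr}{5(1-\gamma)}\ge\frac{\gamma^2|A|\psi^2}{80\rho(1-\gamma)^5}.$$

For $\beta\ge1/2$ this matches Theorem 5(b) up to an absolute factor.

**3) Linearized filters.** At time 1 a hidden sign $s=\pm1$ is uniform, and the observation has density $(1+so/2)/2$ on $[-1,1]$. Action 1 pays $2s$ and action 2 pays $0$. For a schedule with entries in $[0,1/2]$, the advantage of action 1 is $o-o_c$ for some $|o_c|\le1/2$.

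Obtain $\widehat Z$ by reflecting the densities on $[o_c-d,o_c+d]$ about $o_c$, where $d\le1/2$. Then $\Psi=d^2/4$. Since the densities lie in $[1/4,3/4]$, we also have $\Psi_H^2=\Theta(d^3)$. The approximate filter causes the wrong choice throughout this interval, so

$$L_c^{\rm lin}=\gamma d^2/2=2\gamma\Psi=\Theta(\Psi_H^{4/3}).$$

Thus the exponent $4/3$ is sharp, and Theorem 8(b) fails for general noise.

### B. Necessity of the Hypotheses

Let $\lambda$ give mass proportional to $k^{-2}$ to each of the points $\pm2^{-k}$, $k\ge4$. Keeping only the largest atom below $d$ shows that

$$\int_{0<y<d}y\,\lambda(dy)=\Omega\big(d/\ln^2(1/d)\big)\quad\text{as }d\to0. \tag{8}$$

**1) Time-independent perturbations do not suffice.** We construct a five-state POMDP in which the loss is $\Omega(\Psi/\ln^2(1/\Psi))$ for almost every reward table $R(s,a)$ in an open set.

Let $\gamma+\gamma^2=1$. The states are a start state, $\bot$, and hidden states $0,1,2$. The actions are $1,2,3$. Among the hidden states, action $i\in\{1,2\}$ sends state $i$ to $0$ and the other two states to $i$, and gives no information. Action 3 sends them to $\bot$. On $(0,1,2)$ define

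$$\mu_y=(\gamma^3,\ \gamma^2+y,\ \gamma^2-y).$$

At the start, action 3 draws a hidden state $s$ from $\mu_0$ and an observation $y$ from $\mu_y(s)\lambda(dy)/\mu_0(s)$. The resulting belief is $\mu_y$, with $y\sim\lambda$. Let $R^0(0,3)=1$ and $R^0(1,3)=R^0(2,3)=-4$, with all other entries zero.

The only words of length at most three over $\{1,2\}$ that send all hidden states to $0$ are $122$ and $211$. Followed by action 3, each has value $\gamma^3$ at $\mu_y$ under $R^0$. Every other word of length at most three has value at most zero, since all entries of $\mu_y$ exceed $1/5$. Longer words have value at most $\gamma^4$. Hence, for $R$ near $R^0$ and any model near $P$, action 3 is optimal at the start, and the two best continuations remain $1223$ and $2113$. At $\bot$, both use an action maximizing $R(\bot,\cdot)$.

From $\mu_0$, the word $122$ applies action 1 with state weights $\mu_0$. It applies action 2 with discounted state weights

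$$\gamma(\gamma^2,\gamma,0)+\gamma^2(0,0,1)=\mu_0.$$

By symmetry $211$ has the same weights, so the two plans are tied at $\mu_0$ for *every* $R$. Consequently

$$Q^*(\mu_y,2)-Q^*(\mu_y,1)=y\,\ell(R)$$

for a linear form $\ell$. Its coefficient of $R(1,1)$ is $-1$, so $\ell(R)\ne0$ almost everywhere.

In $\widehat P$, divert action 2 to $\bot$ with probability $\psi$. Under $R^0$, the two plans then have values $\gamma^3(1-\psi)^2$ and $\gamma^3(1-\psi)$. Applying Lemma 3 to the reward $R-R^0$ gives

$$\widehat Q^*(\mu_y,2)-\widehat Q^*(\mu_y,1)=y\ell(R)+\gamma^3\psi(1-\psi)+O(\psi\|R-R^0\|_\infty).$$

For small $\psi$ and $R$ near $R^0$, the policy $\widehat\pi^*$ therefore errs whenever $-\gamma^3\psi/2<y\ell(R)<0$. The claim follows from (8). In particular, Proposition 7 cannot be improved to any power greater than one.

**2) The condition $\gamma^N<1/2$ is exact.** Suppose $\gamma^N\ge1/2$. At time 1 the state is $y\sim\lambda$. Action 1 pays $y$ and action 2 pays $0$. Each later state prescribes an action and pays $1$ if it is taken. Later actions do not affect the transitions. The prescription is always action 2, with one exception: after action 2 at time 1, action 1 is prescribed at each time $1+kN$, $k\ge1$, with probability $(1-\gamma^N)/\gamma^N\le1$.

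For schedules with entries in $[0,1/2]$, following the prescriptions is optimal. Both choices at time 1 then collect each entry of $c$ with the same discounted weight, so the gap is $|y|$. In $\widehat P$, divert action 2 at time 1 to $\bot$ with probability $\psi$. This lowers its value by at least $\gamma\psi/2$. By (8), the loss is $\Omega(\psi/\ln^2(1/\psi))$ for all these schedules.

**3) Finitely many actions are needed.** Let $A=[0,1]$, with reward $a$ at the start. Diverting the action $1-\gamma\psi/2$ to $\top$ with probability $\psi$ causes a loss of $\gamma\psi/2$. So even Proposition 7 fails.

## VII. Summary and Future Work

We determined the exact worst-case loss in the setting of [1]. We then showed that, with finitely many actions, the loss is always $o(\Psi)$, and is $O(\Psi^2)$ for almost every schedule of sufficiently long period. The belief update matters: linearizing it can restore a linear loss, although a nearly quadratic bound survives for Gaussian models.

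Several questions remain. We do not know whether the logarithms in Theorem 8(b) are necessary. Our results assume exactly optimal policies and use the global SNM, so extending them to sampling-based solvers and local estimates would be useful. It is also open which regularity conditions give a quadratic bound for continuous actions.

## Appendix

### A. Proof of Lemma 3

Fix $s,a$. Both $K$ and $\widehat K$ dominate the measure

$$(T\wedge\widehat T)(s,a,ds')\,(Z\wedge\widehat Z)(s',a,do),$$

whose mass is at least $1-\varepsilon$. Scale it to a measure $J$ of mass exactly $1-\varepsilon$. Then $K-J$ and $\widehat K-J$ are non-negative measures of mass $\varepsilon$, which proves the first claim.

Let $d=\sup_{\sigma,s}|\alpha_\sigma(s)-\widehat\alpha_\sigma(s)|$. In (2), the integrals against $J$ differ by at most $(1-\varepsilon)d$. The two remaining integrals lie in $[0,\varepsilon U]$. Hence $d\le\gamma((1-\varepsilon)d+\varepsilon U)$, that is, $d\le B_1$. $\square$

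### B. Sharpness in Theorem 2

Scale to $\Delta=1$. Let $\psi_T,\psi_Z$ be the prescribed bounds, and put $q=(1-\psi_T)(1-\psi_Z)=1-\varepsilon$. We may assume $0<\varepsilon<1$, as the endpoints follow by monotonicity and continuity.

There are $m$ *keys*, which also serve as observations. An action either names a key or waits. States are hidden, and states without a key emit a uniform observation. At the start, naming any key pays $1$ and enters branch I. Waiting pays $r_0\in[0,1]$ and enters branch II.

*Branch I.* Each entry draws a uniform key. Naming it pays $1$ and enters the branch again. Any other action pays $0$ and leads to $\bot$. In $P$ the key is observed. In $\widehat P$, each entry is diverted to $\bot$ with probability $\psi_T$, and the observation is replaced by a uniform key with probability $\psi_Z$. Starting with this branch is worth $U$ in $P$. In $\widehat P$ it is worth

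$$\widehat v=\frac1{1-\gamma\big(q+(1-\psi_T)\psi_Z/m\big)}\ \longrightarrow\ U-B_1\qquad(m\to\infty).$$

*Branch II.* Choose $x\in(0,q]$ and $r\in[0,x]$. Each entry draws a uniform key with probability $1-\psi_T$. Otherwise it leads to a state *lose* in $P$, and to a state *win* in $\widehat P$. At a key state, the observation is correct with probability $x/(1-\psi_T)$ in $P$, and with probability $x/(1-\psi_T)+\psi_Z$ in $\widehat P$. Incorrect observations are uniform on the other keys.

Waiting pays $r$ and enters the branch again. Naming the correct key, or any key at *win*, pays $1$ and leads to $\top$. All other guesses pay $0$ and lead to $\bot$. The prescribed bounds on $\Psi_T,\Psi_Z$ hold in both branches.

For large $m$, the best guess is the observed key. It is worth $xU$ at the true belief and $(x+\varepsilon)U$ at the belief predicted by $\widehat P$. Since $r\le x$, the optimal value in $\widehat P$ after an entry is $(x+\varepsilon)U$. So, when given true beliefs, $\widehat\pi^*$ can wait forever provided that

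$$r+\gamma(x+\varepsilon)U\ge xU. \tag{9}$$

The predicted and realized values of starting with branch II are then

$$\widehat w=r_0+\gamma(x+\varepsilon)U,\qquad w=r_0+\gamma rU.$$

If $\varepsilon U\le1$, take any $x\in[\gamma\varepsilon U,q]$ and put $r=x-\gamma\varepsilon U$. This interval is non-empty because $\gamma\varepsilon U\le\gamma\le q$. If $\varepsilon U>1$, take $x=q<\gamma$ and $r=0$.

In both cases (9) holds and $\widehat w-w=B_2$. As $x$ and $r_0$ vary over the permitted values, $\widehat w$ covers $[B_2,U]$. Choose $\widehat w=\max\{B_2,\widehat v\}$. Then branch II is optimal in $\widehat P$, and the loss is

$$U-\max\{0,\widehat v-B_2\}\ \longrightarrow\ \min\{U,B_1+B_2\}.\qquad\square$$

### C. Proof of Lemma 6

Value iteration shows that $Q_c^*$ is jointly Borel in $c$ and the belief. The same is then true of $\pi_c^*$, so the expectations below are Borel in $c$.

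For a coordinate $i=(j,a)$ and a plan $\sigma$ started at $b$, let

$$n_i(\sigma)=\mathbb E\sum_{t\equiv j\ (\mathrm{mod}\ N)}\gamma^t\mathbf 1\{a_t=a\}\in[0,w_j],\qquad w_j=\frac{\gamma^j}{1-\gamma^N}.$$

The value of $\sigma$ is affine in $c_i$ with slope $n_i(\sigma)$. Fix all other coordinates and write $f(x)$ for $V_c^*(b)$ at $c_i=x$. Then $f$ is convex, with slopes in $[0,w_j]$. At every point of differentiability, $f'(x)=n_i(\sigma_c)$, where $\sigma_c$ is the plan generated by $\pi_c^*$.

Let $\vartheta$ be the first time $t\equiv j \pmod N$ at which $\pi_c^*(b_t)\ne a$ and $g_c(b_t,a)\le u$. Put $M_c^i(u)=\mathbb E\gamma^\vartheta$. Since $\theta_u$ is the minimum of these times over $i$,

$$M_c(u)\le\sum_iM_c^i(u). \tag{10}$$

Consider the plan $\sigma'$ that plays $a$ at time $\vartheta$ and follows $\pi_c^*$ at all other times. Its value under $c$ is

$$f(x)-\mathbb E[\gamma^\vartheta g_c(b_\vartheta,a)]\ge f(x)-uM_c^i(u).$$

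The plans $\sigma'$ and $\sigma_c$ agree before $\vartheta$. From that time on, $\sigma'$ contributes at least $\gamma^\vartheta$ to the sum defining $n_i$. The plan $\sigma_c$ cannot contribute before time $\vartheta+N$, so it contributes at most $\gamma^\vartheta\gamma^N/(1-\gamma^N)$. Therefore

$$n_i(\sigma')\ge n_i(\sigma_c)+\beta M_c^i(u).$$

Keep $\sigma'$ fixed and increase $c_i$ by $h=2u/\beta$. Its new value is a lower bound for $f(x+h)$. At every point of differentiability this gives

$$uM_c^i(u)\le f(x+h)-f(x)-hf'(x)=\int_0^h\big(f'(x+y)-f'(x)\big)\,dy, \tag{11}$$

where $f'$ denotes the right derivative.

By Lebesgue's theorem, the monotone function $f'$ has a finite derivative almost everywhere. At such an $x$, the right side of (11) is $O(h^2)$, so $M_c^i(u)=O(u)$ as $u\to0$. As $M_c^i\le1$, it follows that $\sup_{u>0}M_c^i(u)/u<\infty$. By monotonicity this supremum may be taken over rational $u$, so it is Borel in $c$. Fubini's theorem and (10) prove the first statement.

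For the second statement, Tonelli's theorem gives

$$\int_{\mathbb R}\big(f'(x+y)-f'(x)\big)\,dx=y\big(f'(+\infty)-f'(-\infty)\big)\le yw_j.$$

Integrating (11) over $x$ yields

$$\int_{\mathbb R}M_c^i(u)\,dc_i\le\frac{w_jh^2}{2u}=\frac{2w_ju}{\beta^2}.$$

The conditional density of $c_i$ is at most $1/\rho$, and $\sum_{j,a}w_j=|A|/(1-\gamma)$. Summing in (10) completes the proof. $\square$

### D. Proof of Lemma 9

Let $h_t$ be the history of actions and observations. Let $\mu,\widehat\mu$ be the laws of $(h_t,s_t)$ under the given plan in the two models. The Hellinger affinity of each step is at least

$$\big(1-\sup d_H(T,\widehat T)^2\big)\big(1-\sup d_H(Z,\widehat Z)^2\big).$$

Integrating successively over the steps and then passing to marginals gives $d_H(\mu,\widehat\mu)^2\le t\Psi_H^2$.

Let $\mu'$ draw $h_t$ from its true law and then $s_t$ from $\widehat b_t$. The distance $d_H(\mu',\widehat\mu)$ equals the distance between the two laws of $h_t$, so it is at most $d_H(\mu,\widehat\mu)$. By the triangle inequality,

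$$\mathbb E\,d_H(b_t,\widehat b_t)^2=d_H(\mu,\mu')^2\le4t\Psi_H^2.$$

The first claim follows from $D_{TV}\le\sqrt2\,d_H$.

For the second claim, suppose that $\mathcal N(0,I)$ and $\mathcal N(m,\Sigma)$ are at total variation distance $d$, and let $v$ be a unit vector. The half-space $\{x:v\cdot x\le v\cdot m\}$ has standard Gaussian measure within $d$ of $1/2$. The characteristic functions at $v$ differ by at most $2d$, and hence so do their moduli $e^{-1/2}$ and $e^{-v^\top\Sigma v/2}$. For small $d$ we obtain $|m|=O(d)$ and $\|\Sigma-I\|=O(d)$. The log-ratio of the two densities is thus a quadratic polynomial with coefficients $O(d)$, with constants depending only on the dimension.

Apply this at each step, after standardizing the true transition and observation noises. Under $P$, the standardized noises $\xi_k,\zeta_k$ are independent standard Gaussian vectors. The log-likelihood ratio $\Lambda$ of the first $t$ steps under $\widehat P$ and $P$ satisfies

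$$|\Lambda|\le\delta W,\qquad W=\sum_{k=1}^t\Big(1+\frac{|\xi_k|^2+|\zeta_k|^2}{4}\Big),\qquad\delta=C_2\Psi,$$

where $C_2$ depends only on $n,l$. Choose $\psi_0$ small enough for the preceding estimates to hold and for $\delta\le1$.

Put $z=\ln\mathbb E[e^\Lambda\mid h_t]$ and $w=\ln\mathbb E[e^W\mid h_t]\ge0$. Given $h_t$, the approximate law of the path has density $e^{\Lambda-z}$ with respect to the true law. Jensen's inequality gives $z\le\delta w$ and $\mathbb E[|\Lambda|\mid h_t]\le\delta w$. Hence

$$D_{TV}(b_t,\widehat b_t)\le\mathbb E[(1-e^{\Lambda-z})_+\mid h_t]\le\mathbb E[(z-\Lambda)_+\mid h_t]\le2\delta w.$$

Finally, $\mathbb Ee^w=\mathbb Ee^W=e^{tC_3}$ with $C_3=1+\frac{n+l}2\ln2$. Markov's inequality gives $\mathbb P(w>tC_3+y)\le e^{-y}$. The claim follows with $C_0=2C_2C_3$. $\square$
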